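# Split inequalities and sums of squares for general-integer quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The split inequalities of Burer and Letchford do not describe the convex set associated with unconstrained mixed-integer quadratic programming once there are six integer variables. We show that they suffice when sum-of-squares multipliers are allowed. Every quadratic with positive infimum on $\mathbb Z^{n_1}\times\mathbb R^{n_2}$ has a positivity certificate of degree $O(n_1)$ built from splits, whatever its coefficients, and this order is best possible. For the closest vector problem in dimension $n$, level $d\le n$ of the resulting hierarchy has worst-case ratio $\Theta(n/d)$ in the squared distance. Level $O(n_1\log^6 2n_1)$ detects mixed-integer infeasibility of any bounded system of linear and convex quadratic constraints. For a non-convex objective in a fixed number of variables, all integer, over a polytope with $m$ constraints and $\ell$-bit integer data, level $O(m^2\ell^2)$ suffices. In that case no bound in terms of the dimension alone is possible. Throughout, a bound on the objective is treated as a constraint.

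**Keywords** Mixed-integer quadratic programming · Split inequalities · Lasserre hierarchy · Geometry of numbers

**Mathematics Subject Classification** 90C11 · 90C22 · 11H06

## 1 Introduction

Many questions in mixed-integer quadratic programming amount to showing that a system
$$g_1(x)\ge0,\ \dots,\ g_m(x)\ge 0,\qquad x\in\mathbb Z^{n_1}\times\mathbb R^{n_2}\tag{1}$$
has no solution, where $n=n_1+n_2$, $n_1\geq 1$, and each $g_i$ has degree at most two. For example, one proves that an objective $q$ exceeds $\gamma$ on the feasible set by adding the constraint $q(x)\le\gamma$.

If all variables are binary, the Lasserre hierarchy settles this question after about $n$ levels [19]. For general integer variables the known bounds are much weaker. The usual device is to impose $\prod_{j=0}^U(x_i-j)=0$. This needs an explicit range $U$, and the resulting level grows linearly with $U$ [18].

Burer and Letchford [9] studied another way to express integrality. For an integer vector $v$ supported on the integer variables, and an integer $s$, the *split polynomial*
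$$g_{v,s}(x)=(v^Tx-s)(v^Tx-s-1)\tag{2}$$
is non-negative on $\mathbb Z^{n_1}\times\mathbb R^{n_2}$. Its linearisation is therefore valid for $\mathrm{MIQ}_{n_1,n_2}$, the closed convex hull of the points $(x,xx^T)$. They proved that these inequalities describe $\mathrm{MIQ}_{2,0}$ but not $\mathrm{MIQ}_{6,0}$.

We study the Lasserre hierarchy obtained by adding all the polynomials (2) to (1). There are four main results.

- Every inequality valid for $\mathrm{MIQ}_{n_1,n_2}$, relaxed by an arbitrarily small constant, is certified at level $O(n_1)$ (Theorem 1).
- For the closest vector problem, level $d\le n$ has worst-case ratio $\Theta(n/d)$ in the squared distance (Theorem 2). In particular, the order in Theorem 1 is optimal.
- If the $g_i$ are concave and define a bounded set, infeasibility is detected at level $O(n_1\log^6 2n_1)$ (Theorem 3).
- For a non-convex objective over the integer points of a polytope, with $n$ fixed, $m$ linear constraints and $\ell$-bit integer data, level $O(m^2\ell^2)$ suffices (Theorem 4).

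The bounds in Theorems 1 and 3 do not depend on the coefficients, on the ranges of the variables or on $n_2$. So, for bounded convex problems, general integer variables need essentially no more levels than binary ones. All four theorems concern the existence of certificates, and we make no claim about the time needed to find them.

The key step is Proposition 1. Branching on one integer linear form at a time, as in Lenstra's algorithm [20], would give a bound of order $n^2$ even for ellipsoids. We show that a whole lattice of forms can be fixed at once, at a cost proportional to its covering radius.

Section 2 covers related work and the results that we import. Section 3 defines the hierarchy and proves the branching step. Sections 4 and 5 treat the unconstrained case, Sect. 6 convex constraints, and Sect. 7 non-convex objectives. Open problems are given in Sect. 8.

## 2 Literature review

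We discuss split inequalities in Sect. 2.1, sums of squares in Sect. 2.2 and lattices in Sect. 2.3. The letter $C$ denotes a positive absolute constant, which may change from line to line.

### 2.1 Split inequalities

Buchheim and Traversi [8] gave separation routines for split inequalities. Wei, Xu and Yu [25] showed that separation is strongly $\mathcal{NP}$-hard. They also showed that splits describe $\mathrm{MIQ}_{n,0}$ exactly when $n\le5$, and that one round of Chvátal–Gomory cuts on the semidefinite relaxation does so exactly when $n\le 6$. The polynomials (2) appear as axioms in proof systems for 0–1 variables as well [14].

Iterated *linear* cuts are a different operation, with their own rank bounds; see [10] and, recently, [6]. Ari and Hildebrand [3] gave a polynomial-time algorithm for non-convex integer quadratic programming in fixed dimension. In Sect. 7 we borrow their use of cells on which every slack is roughly constant.

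### 2.2 Sums of squares

The hierarchy is due to Lasserre [17], and the closest earlier convergence result for general integers is his theorem on grids [18]. We use the commuting-operator argument behind the flat extension theorem [11], and the idea of concentrating a pseudo-distribution by reweighting it with powers [5]. We also need two results.

**Fact 1** (Diakonikolas et al. [13]) *Let $v$ be a random vector with $\mathrm{Avg}\,e^{2\pi v^Tu}\le e^{\pi|u|^2}$ for all $u$, where $\mathrm{Avg}$ denotes the mean over $v$. Then $(Cd)^d|u|^{2d}-\mathrm{Avg}\,(v^Tu)^{2d}$ is a sum of squares in $u$, for every $d\ge1$.*

**Fact 2** (Porkolab and Khachiyan [21]) *A feasible semidefinite system of fixed size with $\ell$-bit integer coefficients has a solution of norm $2^{O(\ell)}$.*

### 2.3 Lattices

For a Euclidean lattice $\Lambda$, let $\Lambda^*$ be its dual and $\mu(\Lambda)$ its covering radius. If $\Lambda'$ is a primitive sublattice, $\Lambda/\Lambda'$ is the projection of $\Lambda$ orthogonal to $\Lambda'$. Then $(\Lambda/\Lambda')^*$ is a primitive sublattice of $\Lambda^*$ with quotient $(\Lambda')^*$, and
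$$\mu(\Lambda)^2\le\mu(\Lambda')^2+\mu(\Lambda/\Lambda')^2.\tag{3}$$

A lattice is *stable* if it has determinant 1 and no sublattice has smaller determinant. The dual of a stable lattice is stable. Every lattice has a *canonical filtration*: a chain of primitive sublattices whose successive quotients are stable lattices scaled by increasing factors (see [22]).

**Fact 3** *A stable lattice of rank $k$ has covering radius at most $C\sqrt k$.*

Regev and Stephens-Davidowitz [22, Sect. 6] deduced this from the slicing conjecture, which Klartag and Lehec [16] have since proved.

**Fact 4** (Reis and Rothvoss [23]) *Let $\Lambda$ be a full-rank lattice and $K$ a convex body in a space of dimension at most $n$, and put $\kappa=C\log^3 2n$. The least $r$ such that $\Lambda+rK$ covers the space satisfies*
$$r\le\kappa\max_W\left(\frac{\det \Pi_W\Lambda}{\operatorname{vol}\Pi_WK}\right)^{1/\dim W}.$$
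*Here $\Pi_W$ is orthogonal projection, and $W$ ranges over the non-zero subspaces for which $\Pi_W\Lambda$ is a lattice.*

**Fact 5** (Banaszczyk [4]) *Let $\Lambda\subset\mathbb R^n$ have full rank, and put $\rho(S)=\sum_{y\in S}e^{-\pi|y|^2}$. Choose $v\in\Lambda^*$ with probability proportional to $e^{-\pi|v|^2}$. Then $v$ satisfies the hypothesis of Fact 1, and for all $x$,*
$$\mathrm{Avg}\cos(2\pi v^Tx)=\frac{\rho(\Lambda-x)}{\rho(\Lambda)},\qquad \sum_{y\in\Lambda-x}e^{-\pi|y|^2/4}\le2^n\rho(\Lambda).$$

Aharonov and Regev [2] used this periodic function to certify distance from a lattice within a factor $O(\sqrt n)$. Aggarwal et al. [1] obtained $O(\sqrt{n/d})$ from moments of order $O(d)$. The upper bound in Theorem 2 carries their argument into the hierarchy.

## 3 The hierarchy and its basic properties

### 3.1 Definitions

Let $\mathcal M_d$ be the convex cone generated by

- the squares $p^2$ with $\deg p\le d$, and
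- the products $p^2g$ with $\deg p\le d-1$, where $g$ is a constraint of (1) or a split polynomial.

A *functional of level $d$* is a linear map $E$ on polynomials of degree at most $2d$, with $E[1]=1$ and $E\ge0$ on $\mathcal M_d$. Evaluation at a solution of (1) is an example. We say that level $d$ *refutes* (1) if no such functional exists. Level 1 is the relaxation by psd and split inequalities considered in [9].

Call $p$ *null* if $E[p^2]=0$. If $\sigma$ is a sum of squares with $E[\sigma]>0$, the *reweighting* $E_\sigma$ is defined by $E_\sigma[h]=E[\sigma h]/E[\sigma]$. We say that $E$ *lives on* a convex set $K$ if $E_{p^2}[x]\in K$ whenever $\deg p\le d-1$ and $p$ is not null. The *width* of $K$ along $\xi$ is $\sup_K\xi^Tx-\inf_K\xi^Tx$.

### 3.2 Duality and reweighting

The next two lemmas are standard (for the first, see [15]).

**Lemma 1** *If some constraint is strictly concave and level $d$ refutes (1), then $-1\in\mathcal M_d$.*

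*Proof* In suitable affine coordinates $u$, the cone $\mathcal M_d$ contains $p^2(R^2-|u|^2)$ for some $R>0$ and all $p$ of degree below $d$. By induction it contains $R^{2|\alpha|}-u^{2\alpha}$ for $|\alpha|\le d$. It also contains $(u^\alpha\pm u^\beta)^2$. So every monomial of degree at most $2d$, taken with either sign, enters $\mathcal M_d$ after adding a constant. Hence $1$ is an interior point. If $-1\notin\mathcal M_d$, some non-zero linear map is non-negative on $\mathcal M_d$. It is positive at $1$ and can be normalised. □

**Lemma 2** *Let $E$ have level $d$.*

(a) *If $p$ is null, then $ph$ is null when $\deg ph\le d-1$, and $E[ph]=0$ when $\deg ph\le2d-1$.*

(b) *If $\deg\sigma\le2k<2d$, then $E_\sigma$ has level $d-k$. It lives on $K$ if $E$ does.*

(c) *$E$ lives on the set defined by the concave constraints of (1).*

*Proof* (a) By Cauchy–Schwarz, $E[ph]=0$ if $\deg h\le d$. Taking $h=x_i^2p$ shows that $x_ip$ is null if $\deg p\le d-2$, and the first claim follows by induction. For the second, write a monomial $h$ of degree above $d$ as $h_1h_2$ with $\deg h_2=d$. Then $ph_1$ is null.

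(b) This follows from the definitions and the convexity of $K$.

(c) Each $E'=E_{p^2}$ has a psd covariance matrix. So $g(E'[x])\ge E'[g]\ge0$ for every concave constraint $g$. □

### 3.3 One linear form

Gaussian quadrature describes $E$ along a single direction. The effect of the splits is to keep the nodes apart.

**Lemma 3** *Let $E$ have level $d$ and live on $K$, and let $t$ be an affine function of $x$.*

(a) *There are $r\le d$ distinct nodes $t_j\in t(K)$, weights $w_j>0$ and a number $\eta\ge0$ such that*
$$E[h(t)]=\sum_{j=1}^r w_jh(t_j)+\eta\, h_{2d}\tag{4}$$
*for every univariate $h$ of degree at most $2d$, where $h_{2d}$ is its coefficient of degree $2d$. If $r<d$, then $P(t)=\prod_j(t-t_j)$ is null.*

(b) *Suppose that $t=v^Tx$ with $v$ as in (2). Then no interval $[s,s+1)$ with $s\in\mathbb Z$ contains two nodes. If $r<d$, all nodes are integers.*

*Proof* (a) Let $r\le d$ be largest such that no non-zero polynomial in $t$ of degree below $r$ is null. Let $P$ be the monic polynomial of degree $r$ orthogonal to all those of lower degree. If $r<d$, then $P$ is null. In either case $E[Ph]=0$ whenever $\deg Ph\le2d-1$.

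If $P$ had fewer than $r$ sign changes, some non-zero multiple $Ph$ of degree at most $2r-2$ would be non-negative on $\mathbb R$. It would be a sum of squares, giving $E[Ph]>0$. So $P$ has distinct real roots $t_1,\dots,t_r$.

Let $l_j$ be the Lagrange polynomials of these roots. Division by $P$ gives (4) in degrees below $2d$, with $w_j=E[l_j]=E[l_j^2]>0$. It extends to degree $2d$ with $\eta=E[(t^{d-r}P)^2]$. Moreover $t_j=E_{l_j^2}[t]\in t(K)$.

(b) If $r<d$, take $s=\lfloor t_j\rfloor$. Then $0\le E[l_j^2g_{v,s}]=w_j(t_j-s)(t_j-s-1)$, so $t_j=s$.

If $r=d$ and two nodes $t_i,t_j$ lie in $[s,s+1)$, put $p=P/((t-t_i)(t-t_j))$. Then $p^2g_{v,s}$ has degree $2d-2$. It is non-positive at every node, and negative at $t_i$ or $t_j$. By (4), $E[p^2g_{v,s}]<0$, a contradiction. □

In particular, if $K$ has width at most $w$ along $v$, then $r\le\lceil w\rceil+1$. Note that the proof uses only the splits with $s=\lfloor t_j\rfloor$.

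### 3.4 Branching on many forms at once

**Lemma 4** *Let $\|\cdot\|$ be a norm on $\mathbb R^k$ in which every point is within distance $\mu$ of $\mathbb Z^k$, and let $b\ge1$. Then the forms of degree $2b$ in $y\in\mathbb R^k$ are spanned by the products $(v^Ty)^bh(y)$, where $v\in\mathbb Z^k$, $\|v\|\le32\mu$ and $h$ is a form of degree $b$.*

*Proof* Let $\phi$ be a linear functional vanishing on these products, and put $N=\max_{\|\xi\|\le1}|\phi((\xi^Ty)^{2b})|$. The polarisation identity gives
$$\Big|\phi\Big(\prod_{i=1}^{2b}\xi_i^Ty\Big)\Big|\le\frac{(2b)^{2b}}{(2b)!}\,N\prod_i\|\xi_i\|\le e^{2b}N\prod_i\|\xi_i\|.\tag{5}$$
Scale a maximiser $\xi$ to have norm $31\mu$. Write $\xi=v+u$ with $v\in\mathbb Z^k$ and $\|u\|\le\mu$, so that $\|v\|\le32\mu$.

Expand $(\xi^Ty)^{2b}$ into $4^b$ products. Those with at least $b$ factors $v^Ty$ are annihilated by $\phi$. Applying (5) to the others gives
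$$N(31\mu)^{2b}\le4^be^{2b}N(32\mu^2)^b.$$
Since $128e^2<31^2$, we have $N=0$. By (5), $\phi=0$. □

**Proposition 1** *Let all variables be integer, write $x=(y,x')$ with $y\in\mathbb R^k$, and let $E$ have level $d$ and live on $K$. Let $\|\cdot\|$ and $\mu$ be as in Lemma 4, and suppose that $K$ has width at most $\|\xi\|$ along $(\xi,0)$ for every $\xi$. If $d\ge64\mu+5$, then for some $z\in\mathbb Z^k$ there is a functional of level at least $d-64\mu-3$ living on*
$$K_z=\{x':(z,x')\in K\}.$$
*When $k=n$, the conclusion is that $z\in K$.*

*Proof* Put $b=\lceil32\mu\rceil+1$, so that $d\ge2b+1$. By Lemma 3, each $v\in\mathbb Z^k$ with $\|v\|\le32\mu$ has a monic polynomial $P_v$ of degree at most $b$ such that $P_v(v^Ty)$ is null. By Lemma 2(a), each product in Lemma 4 therefore differs by a null polynomial from one of degree below $2b$.

Let $H$ be the space of polynomials in $y$ of degree at most $2b$, modulo null polynomials, with inner product $E[pp']$. By Lemma 4, every class has a representative of degree below $2b$. Multiplying such a representative by $y_i$ gives an operator $T_i$ on $H$, which is well defined by Lemma 2(a). These operators are symmetric. They commute, because
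$$\langle T_iT_jp,p'\rangle=\langle T_jp,T_ip'\rangle=E[y_iy_jpp'].$$

Take a common unit eigenvector $p$, of degree below $2b$, with eigenvalues $z_1,\dots,z_k$. For each integer $s$,
$$0\le E[p^2(y_i-s)(y_i-s-1)]=(z_i-s)(z_i-s-1).$$
So $z$ is integral. The functional $E_{p^2}$ has level $d-2b+1$, and each $y_i-z_i$ is null for it. By Lemma 2, the means of its reweightings lie in $K$ and satisfy $y=z$. Its restriction to polynomials in $x'$ is the required functional. □

## 4 The unconstrained case

We first choose the blocks of forms on which to branch. Grouping the canonical filtration by scale is an idea used by Dadush [12].

**Lemma 5** *Every lattice $\Lambda$ of rank $n$ has a chain of primitive sublattices $0=\Lambda_0\subset\dots\subset\Lambda_r=\Lambda$ with*
$$\sum_{i=1}^r\mu(\Lambda_i)\,\mu\big((\Lambda_i/\Lambda_{i-1})^*\big)\le Cn.$$

*Proof* In the canonical filtration, merge the quotients whose scale factors lie in the same interval $[2^a,2^{a+1})$, $a\in\mathbb Z$. This gives a chain with quotient ranks $k_1,\dots,k_r$ and integer exponents $a_1<\dots<a_r$. Applying (3) and Fact 3 to each merged quotient and to its dual, we get
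$$\mu(\Lambda_i/\Lambda_{i-1})\le C2^{a_i}\sqrt{k_i},\qquad\mu\big((\Lambda_i/\Lambda_{i-1})^*\big)\le C2^{-a_i}\sqrt{k_i}.$$
By (3) again, $\mu(\Lambda_i)\le C\sum_{j\le i}2^{a_j}\sqrt{k_j}$. The sum in the lemma is therefore at most a constant times
$$\sum_{j\le i}2^{j-i}\sqrt{k_ik_j}\le\sum_{j\le i}2^{j-i}\,\frac{k_i+k_j}2\le2n.\qquad\square$$

**Proposition 2** *If all $n$ variables are integer and a functional of level at least $Cn$ lives on an ellipsoid $K$, then $K$ contains an integer point.*

*Proof* Suppose that it does not. Use the inner product in which $K$ is a ball, apply Lemma 5 to $\Lambda=\mathbb Z^n$, and choose a lattice basis adapted to the chain. Unimodular changes of variables permute the splits, so this is harmless.

We apply Proposition 1 for $i=r,r-1,\dots,1$. At stage $i$, the current slice is a ball in the span of $\Lambda_i$ containing no point of $\Lambda_i$. Its radius is therefore less than $\mu(\Lambda_i)$. Let $y$ be the coordinates on $\Lambda_i/\Lambda_{i-1}$. The integer forms in $y$ are the vectors of $(\Lambda_i/\Lambda_{i-1})^*$, so we may take
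$$\|\xi\|=2\mu(\Lambda_i)|\xi|,\qquad\mu=2\mu(\Lambda_i)\,\mu\big((\Lambda_i/\Lambda_{i-1})^*\big).$$
By Lemma 5, all stages together use $O(n)$ levels. The last one yields an integer point of $K$, a contradiction. □

**Theorem 1** *Let $f$ be a real quadratic whose infimum over $\mathbb Z^{n_1}\times\mathbb R^{n_2}$ is positive. Then there is an identity*
$$\sigma f=1+\sigma_0+\sum_j\sigma_j\,g_{v_j,s_j},\tag{6}$$
*in which $\sigma$, $\sigma_0$ and the finitely many $\sigma_j$ are sums of squares, and every term has degree at most $Cn_1$.*

*Proof* The Hessian of $f$ is psd, since otherwise $f$ tends to $-\infty$ along an integer direction. The linear part of $f$ vanishes on the kernel $N$ of the Hessian. Otherwise $f$ would tend to $-\infty$ on integer points within a bounded distance of a ray in $N$.

So $f$ has the same positive infimum on the closure $G$ of $(\mathbb Z^{n_1}\times\mathbb R^{n_2})+N$. Let $V$ be the largest subspace in the closed group $G$. It contains $N$ and the continuous directions. It is rational, since $G/V$ is discrete and contains the image of $\mathbb Z^n$. Choose an integer matrix $W$ with kernel $V$ that maps $\mathbb Z^n$ onto $\mathbb Z^k$. It involves only the integer variables, and $k\le n_1$.

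Put $\bar f(y)=\min\{f(x):Wx=y\}$. If $\bar f$ has a positive minimum on $\mathbb R^k$, which covers the case $k=0$, then (6) holds with constant $\sigma$ and no splits. Otherwise $\bar f$ is strictly convex, and $\{\bar f\le0\}$ is an ellipsoid, possibly a single point, that misses $\mathbb Z^k$.

By Lemma 2(c) and Proposition 2, level $O(k)$ refutes $\bar f\le0$. Lemma 1 then gives (6) for $\bar f$. Now substitute $y=Wx$. Splits become splits, and $f(x)-\bar f(Wx)$ is a non-negative quadratic, hence a sum of squares. This gives (6) for $f$. □

An identity (6) clearly implies that $f>0$ on $\mathbb Z^{n_1}\times\mathbb R^{n_2}$. We therefore have a characterisation of all valid inequalities.

**Corollary 1** *The linearisation of a quadratic inequality $f\ge0$ is valid for $\mathrm{MIQ}_{n_1,n_2}$ if and only if, for every $\epsilon>0$, the quadratic $f+\epsilon$ satisfies an identity (6) of degree at most $Cn_1$.*

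*Remark 1* The multiplier $\sigma$ cannot be dropped. All terms on the right of (6) have non-negative leading forms, so these cannot cancel. With constant $\sigma$, one obtains only non-negative combinations of psd and split inequalities, and these do not describe $\mathrm{MIQ}_{6,0}$ [9].

## 5 The strength of each level

Let $f(x)=(x-c)^TQ(x-c)$ with $Q$ positive definite. Minimising $f$ over $\mathbb Z^n$ is the closest vector problem. Let $\mathrm{opt}(f)$ be the minimum, and let $\beta_d(f)$ be the infimum of those $\gamma$ for which level $d$ does not refute $f\le\gamma$. Then $\beta_d(f)\le\mathrm{opt}(f)$, with equality for $d\ge Cn$ by Proposition 2.

**Theorem 2** *Let $1\le d\le n$. Then $\mathrm{opt}(f)\le C(n/d)\,\beta_d(f)$ for every such $f$. Conversely, some $f$ has $\mathrm{opt}(f)>0$ and $\mathrm{opt}(f)\ge\frac{n}{1800\,d}\,\beta_d(f)$.*

The upper bound needs one more univariate estimate.

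**Lemma 6** *Let $E$ have level $d$, let $t=v^Tx$ with $v\in\mathbb Z^n$, and let $T$ be the Taylor polynomial of $\cos2\pi t$ of degree $2d-1$ about a point $a$. Then*
$$E[T(t)]\ge\tfrac12-(C/d)^{2d}\,E[(t-a)^{2d}].$$

*Proof* Put $M=E[(t-a)^{2d}]$. By (4) and Taylor's theorem, $\eta\le M$ and
$$E[T(t)]\ge\sum_jw_j\cos2\pi t_j-\frac{(2\pi)^{2d}}{(2d)!}M.$$
It suffices to show that the nodes with $\cos2\pi t_j<1/2$ have total weight at most $(C/d)^{2d}M$.

Such a node is more than $1/6$ away from $\mathbb Z$, so $r=d$. By Lemma 3(b), the $i$th node on either side of it is at distance at least $i/6$. Hence $p=P/(t-t_j)$ satisfies $|p(t_j)|\ge(d-1)!/12^{d-1}$. With $s=\lfloor t_j\rfloor$, formula (4) gives
$$0\le E[p^2g_{v,s}]\le-\tfrac5{36}w_j\,p(t_j)^2+\eta.$$
So $w_j\le8\cdot144^{d-1}M/((d-1)!)^2$. There are at most $d$ nodes, and the claim follows. □

*Proof of Theorem 2* Change coordinates so that $f(x)=|x-c|^2$ and the integer points form a lattice $\Lambda$. The splits are then indexed by $v\in\Lambda^*$.

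*Upper bound.* We may assume that $\mathrm{opt}(f)>0$, and scale so that $\mathrm{opt}(f)=2n$. Put $u=x-c$, and let $E$ be a functional of level $d$ for $|u|^2\le R^2$. We show that $R^2\ge d/C$. This is clear if $R>\sqrt{2n}/10$, so assume otherwise.

The constraint gives $E[|u|^{2j}]\le R^{2j}$ for $j\le d$. Also $|y|^2|u|^2-(y^Tu)^2$ is a sum of squares. Hence
$$\big|E[(y^Tu)^i|u|^{2j}]\big|\le|y|^iR^{i+2j}\qquad(i+2j\le2d),\tag{7}$$
first for even $i$, and then for odd $i$ by Cauchy–Schwarz.

Let $F$ be the Taylor polynomial of degree $2d-1$, about $u=0$, of
$$\frac{\rho(\Lambda-x)}{\rho(\Lambda)}=\frac1{\rho(\Lambda)}\sum_{y\in\Lambda-c}e^{-\pi|y|^2}e^{2\pi y^Tu-\pi|u|^2}.$$
Every $y$ in this sum has $|y|^2\ge2n$ and $R\le|y|/10$. By (7) and Fact 5,
$$E[F]\le\frac1{\rho(\Lambda)}\sum_ye^{-\pi|y|^2+2\pi|y|R+\pi R^2}\le\frac{e^{-\pi n}}{\rho(\Lambda)}\sum_ye^{-\pi|y|^2/4}\le(2e^{-\pi})^n<\tfrac14.$$
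On the other hand, average Lemma 6, with $a=v^Tc$, over the random $v$ of Fact 5. By Fact 1,
$$E[F]\ge\tfrac12-(C/d)^{2d}(Cd)^dR^{2d}.$$
The two estimates give $R^2\ge d/C$.

*Lower bound.* Put $\lambda^2=n/(2\pi e)$. A ball of radius $\lambda$ has volume less than 1. By the Minkowski–Hlawka theorem, there is a lattice $\Lambda$ of determinant 1 whose non-zero dual vectors all have length at least $\lambda$. By volume, some point $c$ has distance at least $\lambda$ from $\Lambda$. So $\mathrm{opt}(f)\ge\lambda^2$.

Let $E$ be expectation for $x=c+(\sqrt d/\lambda)Z$, where $Z$ is a standard Gaussian vector. Let $p$ be a polynomial in $Z$ with $\deg p\le d-1$ and $\|p\|=1$, in the Gaussian $L^2$ norm. The Hermite expansion gives $E|\nabla p|^2\le d-1$.

Fix a unit vector. Let $\zeta$ be the component of $Z$ along it and $\partial$ the corresponding derivative. Integration by parts gives $\partial^*=\zeta-\partial$ and $\|\partial^*p\|^2=\|\partial p\|^2+1$. Hence the skew operator $S=\partial-\partial^*$ satisfies
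$$\|\zeta p\|^2+\|Sp\|^2=4\|\partial p\|^2+2.\tag{8}$$
Summing over an orthonormal basis gives $E[p^2|Z|^2]\le4d+2n\le6n$.

For real $a$, the commutator of $S$ and $\zeta-a$ equals 2. So $|\langle(\zeta-a)p,Sp\rangle|=1$. Since $\|Sp\|^2\le4d$ by (8), we obtain the uncertainty inequality
$$E[p^2(\zeta-a)^2]\ge1/(4d).\tag{9}$$
A split with $v\ne0$ has the form $(d|v|^2/\lambda^2)(\zeta-a)^2-1/4$, so (9) gives $E[p^2g_{v,s}]\ge0$. Thus $E$ is a functional of level $d$ for $f\le6nd/\lambda^2$. It remains to note that $\lambda^4/(6nd)>n/(1800d)$. □

*Remark 2* Splits in general directions are essential. Consider $x_1-x_2=1/2$, $0\le x_2\le U$, and let $x_2$ be Gaussian with mean $U/2$ and variance $d$. By (8) and (9), splits on single variables do not refute this system at any level $d\le U/4$.

## 6 The convex constrained case

For a general convex body, we find the blocks by using Fact 4 twice.

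**Lemma 7** *Let $K\subset\mathbb R^n$ be a convex body with no integer point, and let $\|\xi\|$ be its width along $\xi$. There is a rational subspace $W$, of some dimension $k\ge1$, in which every point is within distance $C\kappa^2k$ of $\mathbb Z^n\cap W$ in this norm.*

*Proof* The unit ball $B$ of the norm is the polar of $K-K$. For a rational subspace $W$ put
$$\delta(W)=\operatorname{vol}(B\cap W)/\det(\mathbb Z^n\cap W),$$
with $\delta(\{0\})=1$.

Since $\mathbb Z^n+K$ misses the origin, Fact 4 gives a rational $W$, of dimension $k\ge1$, with $\operatorname{vol}\Pi_WK\le\kappa^k/\det(\mathbb Z^n\cap W)$. By the Rogers–Shephard inequality [24], $\operatorname{vol}\Pi_W(K-K)\le4^k\operatorname{vol}\Pi_WK$. The polar of $\Pi_W(K-K)$ in $W$ is $B\cap W$. By the Bourgain–Milman inequality [7], the product of their volumes is at least $(Ck)^{-k}$. Hence
$$\delta(W)\ge(a/k)^k,\qquad\text{where }a=1/(4C\kappa).\tag{10}$$

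Choose $W$ of least positive dimension $k$ satisfying (10). Let $W'\subset W$ be rational of dimension $j<k$, and let $\Pi$ be the projection orthogonal to $W'$. Among the sections of the symmetric body $B\cap W$ parallel to $W'$, the central one is largest. Therefore, with $0^0=1$,
$$\frac{\operatorname{vol}\Pi(B\cap W)}{\det\Pi(\mathbb Z^n\cap W)}\ge\frac{\delta(W)}{\delta(W')}\ge\Big(\frac ak\Big)^{k-j}\Big(\frac jk\Big)^j\ge\Big(\frac a{ek}\Big)^{k-j}.$$
Fact 4, applied inside $W$ to $B\cap W$, bounds the covering radius by $\kappa ek/a$. □

**Theorem 3** *Suppose that the constraints of (1) are concave and define a bounded subset of $\mathbb R^n$. If (1) has no solution, then level $Cn_1\log^6 2n_1$ refutes it.*

*Proof* Suppose that a functional exists, and restrict it to the integer variables. By Lemma 2(c), it lives on a compact convex set $K\subset\mathbb R^{n_1}$ with no integer point. After a slight enlargement, $K$ is full-dimensional and still has no integer point.

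Take $W$ from Lemma 7. Change variables unimodularly so that $\mathbb Z^{n_1}\cap W$ consists of the integer forms in the first $k$ coordinates. Proposition 1 removes these $k$ variables at a cost of $O(\kappa^2k)$ levels. The resulting slice has no integer point, so we can repeat. After $O(\kappa^2n_1)$ levels in total, all variables have been fixed at integer values inside a set with no integer point. This is a contradiction. □

## 7 The non-convex case

We now consider
$$Ax\le b,\qquad q(x)\le0,\qquad x\in\mathbb Z^n,\tag{11}$$
where $q$ is an arbitrary quadratic. In this section, constants in $O(\cdot)$ may depend on $n$.

### 7.1 The level must depend on the data

**Proposition 3** *For each $d$ there is an infeasible system (11), with $n=2$, integer data and a polygon given by $2d+1$ constraints, that level $d$ does not refute.*

*Proof* Let $R^2=64d^4+1/2$ and $q=2R^2-2|x|^2$. Inscribe a regular $(2d+1)$-gon in the circle $|x|=R$. Its only points with $q\le0$ are its vertices, which are not integral. Enlarge it to a rational polygon with the same number of sides and the same integer points.

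Let $E$ be the average over the original vertices. It respects the constraints of (11). In degrees up to $2d$, it equals the average over the circle.

On the circle, a polynomial $p$ of degree below $d$ satisfies $p^2\le2d\,E[p^2]$. A split with $v\neq0$ equals $h^2-1/4$, where $h$ is affine with gradient of length at least 1. The set where $|h|\le1$ occupies a fraction at most $\frac2\pi\arcsin R^{-1/2}\le R^{-1/2}$ of the circle. So
$$E[p^2h^2]\ge(1-2d/\sqrt R)\,E[p^2]\ge E[p^2]/4.\qquad\square$$

The same functional works if the polygon is replaced by the disc $|x|^2\le R^2$. With two quadratic constraints, the level can therefore be exponential in the bit size.

### 7.2 Cells

Far from the boundary of the polytope, non-convexity does no harm.

**Lemma 8** *For each $n$ there are constants $\gamma_n$ and $d_n$ with the following property. Let $K\subseteq[-U,U]^n$ be compact and convex, with $U\ge2$. Let $q$ be positive at all integer points of $K+\gamma_n(K-K)$. Then no functional of level $d_n$ for $q\le0$ lives on $K$. This holds even if only the splits with $|v|,|s|\le U^{O(1)}$ are imposed.*

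*Proof* We use induction on $n$, the case $n=0$ being trivial.

The point $(0,I)$ is interior to the convex hull of $\{(y,yy^T):y\in\mathbb R^n\}$. So it is interior to the hull of finitely many points $(y_j,y_jy_j^T)$. Fix $\theta>0$ such that it remains in the hull when each $y_j$ moves by at most $\theta$. Take $\gamma_n\ge\max_j|y_j|+\theta$ and $\gamma_n\ge\gamma_{n-1}$.

Suppose that $E$ is such a functional, of level $d$. Let $K'\subseteq K$ be the convex set of means $E_\sigma[x]$ with $\deg\sigma\le2d-4$. We claim that $K'$ has width $O(1)$ along some non-zero integer vector $v$ with $|v|=O(U^{n-1})$.

Let $\tau$ be a small constant times $U^{1-n}$. Suppose first that $K'$ has width at most $\tau$ along a unit vector $\xi$. Minkowski's theorem gives a non-zero integer $v$ whose component along $\xi$ has length at most $1/\tau$, and whose orthogonal component has length at most $1/U$. This $v$ proves the claim.

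Otherwise $K'$ has interior points. By John's theorem, it contains an ellipsoid whose $2n$-fold dilate contains $K'$. Average the $2n$ reweightings whose means are the ends of its axes. We obtain a reweighting $E_\sigma$, with mean $\bar x\in K$ and covariance $\Sigma\succ0$, such that $K'$ has width $O(\sqrt{v^T\Sigma v})$ along every $v$. Lemma 3(a) bounds $\sqrt{\xi^T\Sigma\xi}$ by the width of $K$ along $\xi$. So the ellipsoid $\mathcal B=\{\Sigma^{1/2}y:|y|\le1\}$ lies in $K-K$.

Suppose that every translate of $\theta\mathcal B$ contained an integer point. We could then move each $\bar x+\Sigma^{1/2}y_j$ to one. This would give a distribution on the integer points of $K+\gamma_n(K-K)$ with mean $\bar x$ and covariance $\Sigma$. Under it, $q$ would have mean $E_\sigma[q]\le0$, which is impossible.

By Khinchine's flatness theorem, some non-zero integer $v$ therefore has $v^T\Sigma v=O(1)$. The width of $K'$ along $v$ is $O(1)$ and at least $\tau|v|$, which proves the claim.

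Take $v$ primitive, and make $v^Tx$ the first coordinate by a unimodular transformation with entries of size $U^{O(1)}$. At level $d-1$, the functional $E$ lives on $K'$. If $d$ is large enough, Lemma 3 gives $O(1)$ nodes for $x_1$, all integral. Reweighting by a squared Lagrange polynomial makes $x_1-z$ null for some integer $z$.

After giving up one more level, Lemma 2(a) lets us replace $q$ by $q(z,\cdot)$. We have lost $O(1)$ levels and obtained a functional living on $K_z$. This slice inherits the hypothesis, contradicting the case $n-1$. □

### 7.3 Linear constraints

**Theorem 4** *Fix $n$. Suppose that $A$ has $m$ rows and that $\{x:Ax\le b\}$ is bounded. Suppose also that $A$, $b$ and $q$ have integer coefficients of absolute value at most $2^\ell$, with $\ell\ge1$. If (11) has no solution, then level $O(m^2\ell^2)$ refutes it.*

*Proof* Suppose that $E$ is a functional of that level. It lives on the polytope, which is therefore non-empty, and so $A$ has rank $n$. Put $h_i(x)=b_i-a_i^Tx+1/2$, where $a_i^T$ is row $i$ of $A$. An integer point with all $h_i\ge0$ satisfies $Ax\le b$, and hence has $q>0$.

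By Cramer's rule there is an integer $U=2^{O(\ell)}$ such that $\{x:h_i(x)\ge0\ \forall i\}\subseteq[-U,U]^n$, and $1/2\le h_i\le U$ on the polytope. Fix a positive rational $\epsilon\le1/(12n(1+\gamma_n))$. Let $J=O(\ell)$ be an even integer, to be chosen at the end, and put $D=\lceil2J/\epsilon\rceil$.

*Step 1: concentrating the slacks.* For $\alpha\in\{0,\dots,N+1\}^m$, define
$$\Phi(\alpha)=E\Big[\prod_ih_i^{2D\alpha_i}\Big].$$
Let $e_i$ be the $i$th unit vector. By Lemma 3(a) and induction, $\Phi>0$ and
$$2^{-2D}\le\Phi(\alpha+e_i)/\Phi(\alpha)\le U^{2D}.$$
For $\alpha\in\{1,\dots,N\}^m$ put
$$\Delta_i(\alpha)=\ln\frac{\Phi(\alpha+e_i)\Phi(\alpha-e_i)}{\Phi(\alpha)^2}.$$
This is non-negative by Cauchy–Schwarz. Its sum over $\alpha_i=1,\dots,N$ telescopes to at most $2D\ln2U$. Take $N=\lceil2m(D/J)\ln2U\rceil=O(m\ell)$. By averaging, some $\alpha$ has $\Delta_i(\alpha)\le J$ for all $i$.

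Let $E'$ be the reweighting of $E$ by $\prod_ih_i^{2D\alpha_i}$. Define $\lambda_i\in[1/2,U]$ by $\lambda_i^{2D}=\Phi(\alpha+e_i)/\Phi(\alpha)$, and put $\omega_i=h_i/\lambda_i$. For real $\omega>0$, Bernoulli's inequality gives
$$\omega^{2D}(\omega-1)^{2J}\le(J/D)^{2J}(\omega^{4D}+1).$$
Apply this, through Lemma 3(a), to the reweighting with exponent vector $\alpha-e_i$. We get
$$E'[(\omega_i-1)^{2J}]\le(J/D)^{2J}\big(1+e^{\Delta_i(\alpha)}\big)\le\epsilon^{2J}.\tag{12}$$

*Step 2: the cell.* By (12), the point $\bar x=E'[x]$ satisfies $|\omega_i(\bar x)-1|\le\epsilon$ for all $i$. Choose a set $I$ of $n$ rows maximising $|\det(a_i/\lambda_i)_{i\in I}|$. Every $a_j/\lambda_j$ is a combination of these $n$ vectors with coefficients in $[-1,1]$. Let
$$K=\{x:\ \lambda_i^-\le h_i(x)\le\lambda_i^+\ \ (i\in I)\},$$
where $\lambda_i^\pm$ is a multiple of $\epsilon/2$ lying between $(1\pm2\epsilon)\lambda_i$ and $(1\pm3\epsilon)\lambda_i$. Then $\bar x\in K$. On $K+\gamma_n(K-K)$, each $\omega_j$ differs from $\omega_j(\bar x)$ by at most $6n\epsilon(1+\gamma_n)\le1/2$, and so is positive. Thus Lemma 8 applies to $K$.

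Consider the $2n$ inequalities of $K$, together with $q\le0$ and $|x|^2\le nU^2$. Lemma 1 holds, with the same proof, for any subfamily of the splits. Together with Lemma 8, it gives an identity
$$-1=\sigma_0+\sum_j\sigma_jg_j\tag{13}$$
of degree $O(1)$. Here the $\sigma_j$ are sums of squares, and each $g_j$ is one of these constraints or a split with $O(\ell)$-bit coefficients. By Carathéodory's theorem, $O(1)$ terms suffice. By Fact 2, we may then assume that the $\sigma_j$ have coefficients of size $2^{O(\ell)}$. This bound does not depend on $J$.

*Step 3: the contradiction.* Apply $E'$ to (13). By Lemmas 2 and 3(a), $E'[p^2(U^2-x_i^2)]\ge0$ for $p$ of bounded degree. It follows that $E'[\sigma_j^2]\le2^{O(\ell)}$, and that only the terms coming from $K$ can be negative.

Let $g_j$ be an inequality of $K$ involving $h_i$, and put $y=(\omega_i-1)/(2\epsilon)$. Since $1\pm y+y^J\ge0$ on $\mathbb R$, the univariate polynomial $g_j+2\epsilon\lambda_iy^J$ is a sum of squares. Cauchy–Schwarz and (12) give
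$$E'[\sigma_jg_j]\ge-2\epsilon\lambda_i\,E'[\sigma_j^2]^{1/2}E'[y^{2J}]^{1/2}\ge-2^{O(\ell)-J}.$$
If $J$ is a large enough multiple of $\ell$, this contradicts (13). Every polynomial to which $E$ was applied has degree $O(mDN)=O(m^2\ell^2)$. □

## 8 Concluding remarks

Split inequalities play the part for general integer variables that the equations $x_i^2=x_i$ play for binary ones. With sum-of-squares multipliers of degree $O(n_1)$, they account for every valid inequality of $\mathrm{MIQ}_{n_1,n_2}$, in the sense of Corollary 1.

Several questions remain. We do not know whether the logarithmic factor in Theorem 3 can be removed. In Theorem 4, Proposition 3 forces some dependence on the data, but the right dependence on $m$, $\ell$ and $n$ is open, as is the extension to continuous variables. The lower bound in Theorem 2 does not cover certificates that use products of several splits. Finally, it would be useful to know whether the second level, with splits generated as needed, improves bounds in practice.
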